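\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Pb}{\operatorname{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FM}{\mathrm{FM}}
\newcommand{\HD}{\mathrm{HD}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Identifying what drives panel attrition\\ by reinterviewing refreshment samples}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A refreshment sample can reveal that attrition from a panel is not missing at random (MAR).
To recover the attrition mechanism, the standard approach assumes that it is additive across waves under a known link and that all samples are representative on entry.
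We show how to relax both assumptions when refreshment samples are reinterviewed.
Let the probability of staying be an arbitrary positive function of the current and previous values of the survey variables, different in each cohort and wave.
Under completeness conditions, which hold in Gaussian random-effects panels and fail for Markov chains, four waves and one representative refreshment sample identify the population distribution and all attrition probabilities.
Five waves and two refreshment samples do so even if entry into every sample depends on the current values in an unknown way.
We then let the probability of staying also contain an arbitrary factor depending on the whole observed history.
This model nests MAR and sequential additive nonignorability with the exponential link.
For almost every distribution of discrete data with $K\ge3$ values per wave, both results survive with one more wave and one more cohort.
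For $K\ge4$, none of the four wave counts can be lowered.
For discrete data, these results yield chi-squared tests of which variables drive attrition.
\end{abstract}

\newpage

\section{Introduction}

People who leave a panel survey often do so because of something that has happened since their last interview.
Attrition is then not missing at random (MAR), and weighting on past answers does not remove the bias.
\citet{hirano2001} showed that a \emph{refreshment sample} identifies the joint distribution of two waves if the probability of staying is $G(k_1(Z_1)+k_2(Z_2))$ for a known link $G$.
This \emph{additively nonignorable} (AN) model is the basis of much later work \citep{bhattacharya2008,deng2013,raking2025}, including the sequential version for many waves of \citet{hoonhout2019}.

Within the AN model, \citet{fk2026} construct a test of MAR and reject it in the Understanding America Study.
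They suggest declining cognition as an explanation, but point out that their test does not reveal which variable is responsible.
Without a restriction such as additivity, the limitation lies in the data: for almost every discrete two-wave population, any small departure from MAR can be attributed to any one of the variables (Proposition~\ref{prop:two}).
A second difficulty is that the original and refreshment samples must be representative, although both suffer from nonresponse.
\citet{deng2013} and \citet{kosenkova2024} list this as a problem for future research.

We address both difficulties using the fact that refreshment samples usually join the panel and are interviewed again.
These cohorts have their own nonignorable attrition, and we assume no relation between it and the attrition of the original panel.
We study two models.
In the \emph{finite memory} model, the probability of staying is an arbitrary function of the current value and the last $m\ge1$ observed values.
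In the \emph{history dependent} model, this function is multiplied by an arbitrary function of the entire observed history.
The second model contains MAR and the sequential AN model with the exponential link.
Both leave the probability $p(z_1,z_2)$ of staying in wave 2 completely unrestricted.
Both exclude direct dependence on future values, on values before entry, and on latent traits correlated with them.

Table~\ref{tab:waves} gives the number of waves at which the population distribution and all participation probabilities become identified.
Its second row says that identification is possible even when no sample is ever representative.
For the history dependent model, we also prove identification of almost every Gaussian population with $2m+6$ waves, if participation probabilities are bounded away from zero.
Some condition on the dynamics is unavoidable: a Gaussian population that is Markov of order $m+1$ is not identified with any number of waves if participation probabilities are bounded away from one.

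\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
& Finite memory & History dependent\\
\midrule
Representative entry & $2m+2$ & $2m+3$\\
Entry depends on the current value & $2m+3$ & $2m+4$\\
\bottomrule
\end{tabular}
\caption{Number of waves needed for identification.
The first column suffices on any state space under completeness conditions (Theorem~\ref{thm:fm}).
The second suffices for almost every distribution with $K\ge3$ values per wave (Theorem~\ref{thm:hd}).
Neither row can be lowered; for the first row we prove this for Gaussian populations and for $K$ at least the number of waves (Theorem~\ref{thm:lower}).}
\label{tab:waves}
\end{table}

The idea is easiest to see for $m=1$.
Attrition of the original panel in wave 2 reweights $Z_1$ given $Z_2$.
If $Z_1$ helps to predict $Z_4$, this distorts the distribution of $Z_4$ given $(Z_2,Z_3)$.
In the cohort recruited in wave 2, entry and the first round of attrition act on $(Z_2,Z_3)$ only and leave that conditional distribution intact.
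Once later attrition is accounted for, comparing the two cohorts measures the distortion and hence the reweighting.

Several ingredients come from earlier work.
Dropout that depends on the current and previous values was modeled parametrically by \citet{diggle1994}.
The first step in the proof of Theorem~\ref{thm:fm}, which uses an early wave as an instrument for later attrition, is the argument of \citet{dhaultfoeuille2010}; see also \citet{miao2016}.
That argument does not reach entry or the first $m$ rounds of attrition, and it is unavailable in the history dependent model, where no past value is excluded.
The invariance of odds ratios under rescaling is classical \citep{mosteller1968}.
\citet{evans2015} showed that marginal structure can generically undo selection in discrete models, and our dimension count is of the kind used by \citet{sontag2002}.
To our knowledge, the identification by comparison of cohorts and the wave counts are new.

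Section~\ref{sec:framework} sets out the sampling scheme and the two models.
Section~\ref{sec:id} contains the identification results, Section~\ref{sec:test} turns them into tests, and Section~\ref{sec:conclusion} closes the paper.
The Appendix gives the arguments specific to Gaussian and to discrete data.

\section{Framework}\label{sec:framework}

Let $Z_t$ collect the variables of a unit in wave $t=1,\dots,T$.
It takes values in a space $\mathcal Z$ with a $\sigma$-finite measure $\lambda$.
Write $Z_{s:t}=(Z_s,\dots,Z_t)$, which is empty if $s>t$.
The population density of $Z_{1:T}$ with respect to $\lambda^{\otimes T}$ is $f$, its marginals are written $f(z_{s:t})$, and $\E$ is expectation under $f$.
Equalities between functions hold almost everywhere.
In the \emph{discrete case}, $\mathcal Z$ has $K$ points, and ``almost every $f$'' refers to Lebesgue measure on the simplex.
In the \emph{Gaussian case}, $\mathcal Z=\R^d$ and $f$ is a nonsingular normal density.

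There are cohorts $c=1,\dots,C$, where $2\le C\le T$.
Cohort $c$ is recruited in wave $c$ and followed until wave $T$.
Cohort 1 is the original panel and the others are refreshment samples.
Let $S_t$ indicate that a unit takes part in wave $t$.

\begin{assumption}\label{ass:sampling}
\begin{enumerate}[(i)]
\item The density $f$ is positive, and the units invited to all cohorts are independent draws from $f$.
\item $Z_t$ is observed if and only if $S_t=1$. A unit that does not enter, or that leaves, does not return.
\item In cohort $c$, for $t>c$,
\[
\Pb(S_c=1\mid Z_{1:T})=p_{c,c}(Z_c)>0,\qquad
\Pb(S_t=1\mid Z_{1:T},S_{t-1}=1)=p_{c,t}(Z_{c:t})>0 .
\]
\end{enumerate}
\end{assumption}

Assumption~\ref{ass:sampling} is maintained throughout.
Part (i) requires a common population and rules out effects of participation on the answers; see \citet{okubo2026} for such effects.
Part (iii) allows participation to depend on the value that is about to be reported.
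We call cohort $c$ \emph{representative} if it is known that $p_{c,c}=1$.
This covers completely random nonresponse, after the nonrespondents are discarded.
For all other cohorts, $p_{c,c}$ is an unknown function.

Fix an integer $m\ge1$.
The finite memory and history dependent models require that, for all $t>c$,
\begin{align}
\FM(m):\qquad p_{c,t}(z_{c:t})&=\exp\{\ell_{c,t}(z_{\max(c,t-m):t})\},\label{eq:fm}\\
\HD(m):\qquad p_{c,t}(z_{c:t})&=\exp\{k_{c,t}(z_{c:t-1})+\ell_{c,t}(z_{\max(c,t-m):t})\},\label{eq:hd}
\end{align}
where $k_{c,t}$ and $\ell_{c,t}$ are unknown functions, unrelated across cohorts and waves.
Neither model restricts $p_{c,t}$ for $t\le c+m$.
The exponential is only notation in \eqref{eq:fm}.
In \eqref{eq:hd} it is the link used by \citet{fk2026}.
Setting $\ell_{c,t}=0$ gives MAR, and letting $\ell_{c,t}$ depend on $z_t$ alone gives the sequential AN model with this link.

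Knowing the distribution of the data is equivalent to knowing the subdensities of the units still present in each wave,
\begin{equation}\label{eq:q}
q_{c,t}(z_{c:t})=f(z_{c:t})\prod_{s=c}^t p_{c,s}(z_{c:s}),\qquad c\le C,\quad c\le t\le T.
\end{equation}
A structure $(f,p)$ is \emph{identified} in a model if no other structure $(\tilde f,\tilde p)$ in that model has the same $q$.
The additional conditions that our theorems place on $f$ are never placed on $\tilde f$.
In particular, $\tilde f$ need not be Gaussian in the Gaussian case.

\section{Identification}\label{sec:id}

Given two structures, define
\[
L=\frac{\tilde f}{f},\qquad
L_{s,t}=\E[L\mid Z_{s:t}]=\frac{\tilde f(Z_{s:t})}{f(Z_{s:t})}.
\]
By \eqref{eq:q}, they generate the same data if and only if
\begin{equation}\label{eq:equiv}
L_{c,c}=\frac{p_{c,c}}{\tilde p_{c,c}},\qquad
\frac{L_{c,t}}{L_{c,t-1}}=\frac{p_{c,t}}{\tilde p_{c,t}}
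\qquad\text{for all }c\le C\text{ and }c<t\le T.
\end{equation}
To prove identification, it is therefore enough to show that \eqref{eq:equiv} implies $L=1$.
Notice that $\E L=1$, and that $L_{c,c}=1$ if cohort $c$ is representative.

\subsection{Attrition with finite memory}

We need distant waves to remain informative about each other given the waves in between.

\begin{assumption}\label{ass:complete}
Whenever the indices lie in $\{1,\dots,T\}$, and for all integrable $h$:
\begin{enumerate}[(i)]
\item $\E[h(Z_{t-m:t})\mid Z_{t-m-1:t-1}]=0$ implies $h=0$;
\item $\E[h(Z_{s:s+m+1})\mid Z_{s+1:s+m+2}]=0$ implies $h=0$.
\end{enumerate}
\end{assumption}

These are completeness conditions in the sense of \citet{newey2003}, at lags $m+1$ and $m+2$.
In the Gaussian case, they hold if the partial covariance matrices at these lags are nonsingular.
This is so for every $m$ in the random-effects model $Z_t=U+\varepsilon_t$; see Proposition~\ref{prop:complete}, which also treats non-Gaussian components.

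In the discrete case, the assumption says that the $K\times K$ matrix $[f(z_{s:t})]_{z_s,z_t}$ is nonsingular for each $z_{s+1:t-1}$ when $t-s\in\{m+1,m+2\}$.
This holds for almost every $f$.
It can also be checked from the data in the smallest designs covered by the next theorem.
In those designs $s\le C$ for all such pairs $(s,t)$, and under $\FM(m)$ the observed matrix $[q_{s,t}(z_{s:t})]_{z_s,z_t}$ differs from the population matrix only by positive row and column factors.

\begin{theorem}\label{thm:fm}
Suppose Assumption~\ref{ass:complete} holds. Then $(f,p)$ is identified in $\FM(m)$ if either
\begin{enumerate}[(i)]
\item $T\ge2m+2$, $C\ge m+1$, and cohort $m+1$ is representative; or
\item $T\ge2m+3$ and $C\ge m+2$.
\end{enumerate}
If the model requires all $p_{c,t}$ to be bounded away from zero, Assumption~\ref{ass:complete} is needed only for bounded $h$.
\end{theorem}

\begin{proof}
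Let \eqref{eq:equiv} hold, and take $c\le C$ and $t\ge c+m+1$.
The ratio $r=L_{c,t}/L_{c,t-1}$ is a positive function of $Z_{t-m:t}$ with $\E[r\mid Z_{c:t-1}]=1$.
Hence it is integrable and $\E[r-1\mid Z_{t-m-1:t-1}]=0$.
By Assumption~\ref{ass:complete}(i), $r=1$. Therefore
\begin{equation}\label{eq:short}
L_{c,T}=L_{c,c+m}\qquad\text{whenever }c\le C\text{ and }c+m\le T.
\end{equation}

Next, let $c<C$ and $c+m+2\le T$.
By \eqref{eq:short}, $h=L_{c,T}-L_{c+1,T}$ is a function of $Z_{c:c+m+1}$.
The law of iterated expectations gives $\E[h\mid Z_{c+1:T}]=0$, and so $\E[h\mid Z_{c+1:c+m+2}]=0$.
By Assumption~\ref{ass:complete}(ii),
\begin{equation}\label{eq:shift}
L_{c,T}=L_{c+1,T}.
\end{equation}

In case (i), \eqref{eq:shift} holds for $c=1,\dots,m$.
Thus $L=L_{1,T}=L_{m+1,T}$ is both a function of $Z_{1:m+1}$ and a function of $Z_{m+1:T}$.
Since $f>0$, Fubini's theorem shows that $L$ is a function of $Z_{m+1}$ alone.
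Hence $L=L_{m+1,m+1}=1$.
In case (ii), \eqref{eq:shift} also holds for $c=m+1$.
Then $L$ is both a function of $Z_{1:m+1}$ and a function of $Z_{m+2:T}$, so it is constant and equals one.

Finally, if $p$ and $\tilde p$ are bounded away from zero, then $r$ and $h$ are bounded by \eqref{eq:equiv}.
\end{proof}

For $m=1$, case (i) is the design of \citet{fk2026} with both samples interviewed twice more.
The original panel does not have to be representative.

\begin{remark}
A link between the cohorts saves one wave.
Take $\FM(1)$ with $T=3$ and a representative cohort 2, and suppose it is known that $p_{1,3}=p_{2,3}$.
Then \eqref{eq:equiv} gives $L_{1,3}=L_{1,2}\,r$ and $L_{2,3}=r$ with the same $r=r(Z_{2:3})$, so $\E[L_{1,2}\mid Z_{2:3}]=1$.
If $\E[h(Z_{1:2})\mid Z_{2:3}]=0$ implies $h=0$, then $f(z_1,z_2)$ and $p_{1,2}$ are identified.
\end{remark}

\subsection{Attrition depending on the whole history}

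In $\HD(m)$, early waves are no longer instruments.
What remains of \eqref{eq:equiv} is that, for some positive functions $\alpha_{c,t}$ and $\beta_{c,t}$,
\begin{equation}\label{eq:product}
L_{c,t}=\alpha_{c,t}(z_{c:t-1})\,\beta_{c,t}(z_{t-m:t}),\qquad c\le C,\quad c+m<t\le T.
\end{equation}
In other words, each cohort reveals only the odds ratios between $Z_t$ and $Z_{c:t-m-1}$ given $Z_{t-m:t-1}$.
Identification rests on the fact that summing out a variable usually destroys such a factorization.

\begin{theorem}\label{thm:hd}
Consider the discrete case with $K\ge3$, and suppose that either
\begin{enumerate}[(i)]
\item $T\ge2m+3$, $C\ge m+2$, and cohort $m+2$ is representative; or
\item $T\ge2m+4$ and $C\ge m+3$.
\end{enumerate}
Then, for almost every $f$, the structure $(f,p)$ is identified in $\HD(m)$ for every $p$ in that model.
\end{theorem}

Since the exceptional set does not depend on $p$, the theorem covers special mechanisms such as MAR, which is what we need for testing.

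The proof uses the following notation.
For a $K\times K$ matrix $F$ with positive entries, define the stochastic matrices
\[
N_F(x,z)=\frac{F(x,z)}{\sum_{z'}F(x,z')},\qquad
M_F(z,x)=\frac{F(x,z)}{\sum_{x'}F(x',z)}.
\]
If $F$ is invertible and $\rho,\beta\in\R^K$ are positive vectors, set
\[
\Phi(F;\rho,\beta)=(M_F^{-1}\rho)\odot(N_F\beta),
\]
where $\odot$ is the entrywise product.
This vector is nonzero.
Two nonzero vectors are \emph{parallel} if they span the same line, and a vector is \emph{constant} if it is a multiple of $\one=(1,\dots,1)$.

\begin{lemma}\label{lem:generic}
For almost every collection $(F_u,F_u')_{u=1}^J$ of $K\times K$ matrices with positive entries, all the matrices are invertible and the following statements hold for all positive vectors $\rho,\beta,\rho',\beta'$.
\begin{enumerate}[(i)]
\item If $J\ge3$ and $N_{F_u}\beta$ is parallel to $N_{F_u'}\beta'$ for every $u$, then $\beta$ and $\beta'$ are constant.
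\item If $J>4(K-1)$ and $\Phi(F_u;\rho,\beta)$ is parallel to $\Phi(F_u';\rho',\beta')$ for every $u$, then $\rho,\beta,\rho',\beta'$ are constant.
\end{enumerate}
\end{lemma}

The lemma is proved in Appendix~\ref{app:discrete}.

\begin{proof}[Proof of Theorem~\ref{thm:hd}]
We apply Lemma~\ref{lem:generic} to finitely many collections of matrices.
Each collection consists of distinct entries of one marginal of $f$.
It is thus the image of $f$ under a surjective linear map on $\R^{K^T}$, and null sets have null preimages under such maps.
The conclusions of the lemma are invariant to rescaling $f$.
Hence they hold for all these collections outside a null subset of the simplex.
Fix $f$ outside this set, and let $L>0$ satisfy \eqref{eq:product}.

\emph{Step 1: $L$ depends on neither $z_1$ nor $z_T$.}
Split the path as
\[
x=z_1,\qquad u=z_{2:T-m-1},\qquad v=z_{T-m:T-2},\qquad y=z_{T-1},\qquad z=z_T .
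\]
Fix $v$ and drop it from the notation.
Let $F_{u,y}(x,z)=f(x,u,v,y,z)$.
By \eqref{eq:product} for $(1,T)$ and $(2,T)$,
\[
L=\alpha_{u,y}(x)\,\beta_y(z),\qquad L_{2,T}=\alpha^*_{u,y}\,\beta^*_y(z),
\]
where $\alpha^*_{u,y}$ is a positive scalar.
Put $\rho_y=\beta_y^*/\beta_y$.
The identity $L_{2,T}=\E[L\mid Z_{2:T}]$ reads $M_{F_{u,y}}\alpha_{u,y}=\alpha^*_{u,y}\rho_y$, that is,
\begin{equation}\label{eq:alpha}
\alpha_{u,y}=\alpha^*_{u,y}\,M_{F_{u,y}}^{-1}\rho_y .
\end{equation}
Averaging $L$ over $z$ instead, we obtain, as vectors indexed by $x$,
\[
L_{1,T-1}(\cdot,u,y)=\alpha_{u,y}\odot N_{F_{u,y}}\beta_y
=\alpha^*_{u,y}\,\Phi(F_{u,y};\rho_y,\beta_y).
\]
In \eqref{eq:product} for $(1,T-1)$, the first factor does not involve $y$, and the second does not involve $x$ because $T-1-m\ge2$.
So for each $u$, these vectors are parallel for any two values $y\ne y'$.
The index $u$ has $T-m-2\ge2$ coordinates and therefore takes at least $K^2>4(K-1)$ values.
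By Lemma~\ref{lem:generic}(ii), $\rho_y$ and $\beta_y$ are constant for every $y$.
Since $M_F^{-1}\one=\one$, \eqref{eq:alpha} shows that $\alpha_{u,y}$ is constant as well.

\emph{Step 2: $L$ is a function of $z_{2:m+2}$.}
Suppose $L$ is a function of $z_{2:t}$ for some $t\ge m+3$.
By Step 1, this holds for $t=T-1$.
Split $z_{1:t}$ as in Step 1 with $t$ in place of $T$, fix $v$, and form $F_{u,y}$ from $f(z_{1:t})$.
By \eqref{eq:product} for $(1,t)$, we have $L=L_{1,t}=\alpha_{u,y}\beta_y(z)$, where $\alpha_{u,y}$ is a scalar because $L$ does not depend on $x$.
Hence
\[
L_{1,t-1}(\cdot,u,y)=\alpha_{u,y}\,N_{F_{u,y}}\beta_y .
\]
Since $t-1-m\ge2$, \eqref{eq:product} for $(1,t-1)$ again makes these vectors parallel across $y$.
The index $u$ has $t-m-2\ge1$ coordinates and takes at least three values.
By Lemma~\ref{lem:generic}(i), every $\beta_y$ is constant, so $L$ is a function of $z_{2:t-1}$.
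Downward induction on $t$ proves the claim.

\emph{Step 3: the later cohorts remove the remaining arguments.}
Let $3\le c\le\min(C,m+3)$ and $t=c+m+1\le T$, and suppose $L$ is a function of $z_{c-1:m+2}$.
This time set
\[
z=z_{c-1},\qquad y=z_c,\qquad v=z_{c+1:t-2},\qquad u=z_{t-1},\qquad x=z_t,
\]
fix $v$, and let $F_{u,y}(x,z)=f(z_{c-1:t})$.
Since $t-1\ge m+3$, the function $L$ involves neither $u$ nor $x$, and we may write $L=\beta_y(z)$.
As a vector indexed by $x$, $L_{c,t}$ then equals $N_{F_{u,y}}\beta_y$.
In \eqref{eq:product} for $(c,t)$, the first factor does not involve $x$, and the second does not involve $y$ because $t-m=c+1$.
So these vectors are parallel across $y$ for each of the $K\ge3$ values of $u$.
By Lemma~\ref{lem:generic}(i), $L$ does not depend on $z_{c-1}$.

In both cases of the theorem, Step 3 applies successively to $c=3,\dots,m+2$ and shows that $L$ is a function of $z_{m+2}$.
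In case (i), it follows that $L=L_{m+2,m+2}=1$.
In case (ii), Step 3 also applies to $c=m+3$, so $L$ is constant and equals one.
\end{proof}

For continuous data we have the following result, which is proved in Appendix~\ref{app:gaussian}.

\begin{theorem}\label{thm:gauss}
Consider the Gaussian case and the model $\HD(m)$ with all $p_{c,t}$ required to be bounded away from zero.
Let $T\ge2m+6$ and $C\ge m+5$; no cohort has to be representative.
Then $(f,p)$ is identified for almost every covariance matrix, whatever the mean and $p$.
It is also identified whenever $Z_t=\mu_t+U+\varepsilon_t$, where $U$ and the i.i.d.\ errors $\varepsilon_t$ are independent nonsingular Gaussian vectors.
\end{theorem}

We do not claim that $2m+6$ is minimal.
The lower bound on the probabilities plays a real part in the proof, because a shift of the Gaussian mean gives an unbounded $L$ that satisfies \eqref{eq:product}.

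\subsection{The number of waves}

We now show that the counts in Theorems~\ref{thm:fm} and~\ref{thm:hd} cannot be lowered, even with a new cohort in every wave.

\begin{theorem}\label{thm:lower}
Let $\tau=m+1$ in $\FM(m)$ and $\tau=m+2$ in $\HD(m)$.
Suppose that all $p_{c,t}$, except the entry probabilities of representative cohorts, are bounded away from one.
For any $C\le T$, another structure in the same model, with $\tilde f\ne f$, generates the same data in each of the following cases.
\begin{enumerate}[(i)]
\item No cohort is representative, the $Z_t$ are nondegenerate, and $T\le\tau+m+1$.
\item The population is Gaussian, or discrete with $K\ge T$, and $T\le\tau+m$. Here all cohorts may be representative.
\end{enumerate}
If $Z_{1:T}$ is a Markov chain of order $m+1$, the bounds $T\le\tau+m+1$ and $T\le\tau+m$ can be dropped.
\end{theorem}

\begin{proof}
Let $a=\min(\tau,T)$, or $a=\min(m+1,T)$ for the statement about Markov chains.
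In case (i), put $b=a$ and take a bounded nonzero $h(Z_a)$ with mean zero.
In case (ii), put $b=a-1$ and take a bounded nonzero $h(Z_{a-1},Z_a)$ with
\begin{equation}\label{eq:null}
\E[h\mid Z_s]=0,\qquad s=1,\dots,T.
\end{equation}
Such an $h$ exists in the discrete case because \eqref{eq:null} imposes at most $1+T(K-1)<K^2$ independent linear restrictions.
In the Gaussian case, let $W=(Z_{a-1},Z_a)\in\R^{2d}$ have density $f_W$.
For each $s$, there is a direction $e_s\ne0$ along which the conditional law of $Z_s$ given $W=w$ does not change.
Take a nonzero smooth $\varphi$ with compact support and set $h=(\partial_{e_1}\cdots\partial_{e_T}\varphi)/f_W$.
This function is bounded and nonzero.
Integrating along $e_s$ gives $\E[h\,\psi(Z_s)]=0$ for every bounded $\psi$, which is \eqref{eq:null}.

Set $L=1+\epsilon h$ and $\tilde f=Lf$, and define $\tilde p$ by \eqref{eq:equiv}.
For small $\epsilon>0$, $\tilde f$ is a positive density and all $\tilde p_{c,t}$ lie in $(0,1]$.
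In case (ii), the entry probabilities do not change.
It remains to check that $r=L_{c,t}/L_{c,t-1}$ has the form required by the model when $t>c+m$.

If $c\le b$ and $t>a$, then $L_{c,t}=L_{c,t-1}=L$ and $r=1$.
If $c\le b$ and $c+m<t\le a$, then $c=1$, $t=a=m+2$, and the model is $\HD(m)$.
Here $r=L(z_{a-1},z_a)/L_{1,a-1}(z_{1:a-1})$ has the form \eqref{eq:hd}.
If $c>b$, the bound on $T$ gives $T\le c+m$, and there is nothing to check.
For a Markov chain of order $m+1$ this bound is not needed: $c>b$ makes $L$ a function of $Z_{1:c}$, so $L_{c,t}=L_{c,c+m}$ for all $t\ge c+m$, and $r=1$.
\end{proof}

With two waves, the failure of identification extends to the question of which variable matters.
The proof of the next result is in Appendix~\ref{app:discrete}.

\begin{proposition}\label{prop:two}
Let $T=C=2$ with both cohorts representative, and let $Z_t=(V_t,W_t)$ take values in a finite set $\mathcal V\times\mathcal W$ with $|\mathcal V|\ge2$.
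For almost every $f$, every MAR mechanism $p^0(z_1)\in(0,1)$ has a neighborhood with the following property.
For each $p(z_1,z_2)$ in it, $(f,p)$ generates the same data as a structure whose probability of staying depends only on $(z_1,v_2)$.
\end{proposition}

For example, moderate selection on second-wave cognition $W_2$ can be mimicked exactly by selection on $Z_1$ and second-wave income $V_2$.

\section{Testing procedure}\label{sec:test}

\subsection{Test statistic}

We now consider the discrete case and test
\[
H_0:\ p_{1,2}\in\mathcal M,
\]
where $\mathcal M$ is a relatively closed smooth submanifold of $(0,1)^{K\times K}$ of codimension $r\ge1$.
If $Z_2=(V_2,W_2)$, the hypothesis that $W_2$ does not affect attrition given $(Z_1,V_2)$ has $r=K(K-|\mathcal V|)$.
MAR has $r=K(K-1)$.
The exponential AN model, which \citet{fk2026} maintain, has $r=(K-1)^2$.

Let $n_c$ units be invited to cohort $c$, and let $n=\sum_c n_c$.
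The record $o$ of a unit is the path it reports before leaving.
In a cohort that is not representative, the record may be empty.
Write $\theta=(f,p)$, let $\pi_c(o,\theta)$ be the probability of record $o$, and let $\hat\pi_c(o)$ be its sample frequency.

Let $\Theta$ be the set of structures in the chosen model whose unknown probabilities lie in $(0,1)$.
In the coordinates $(f,\log p)$, it is an open subset of an affine space.
Fix $\epsilon>0$ and let $\Theta_\epsilon$ be the compact subset where $f\ge\epsilon$ and the unknown probabilities lie in $[\epsilon,1-\epsilon]$.
As in \citet{fk2026}, we use the Hellinger distance:
\[
D_n(\theta)=4\sum_{c=1}^C n_c\sum_o\left(\sqrt{\hat\pi_c(o)}-\sqrt{\pi_c(o,\theta)}\right)^2,
\]
\[
\widehat J_n=\min_{\theta\in\Theta_\epsilon}D_n(\theta),\qquad
\widehat W_n=\min_{\theta\in\Theta_\epsilon:\ p_{1,2}\in\mathcal M}D_n(\theta)-\widehat J_n .
\]

\subsection{Asymptotic distribution}

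\begin{theorem}\label{thm:test}
Suppose that the true structure $\theta_0$ is interior to $\Theta_\epsilon$ and that each $n_c/n$ has a positive limit.
Suppose also that either the model is $\FM(m)$ and the conditions of Theorem~\ref{thm:fm} hold, or the model is $\HD(m)$, the conditions of Theorem~\ref{thm:hd} hold, and $f$ lies outside a null set that does not depend on $p$.
Then $\widehat W_n\rightsquigarrow\chi^2_r$ under $H_0$, and $\widehat W_n\to\infty$ in probability if $H_0$ is false.
In both cases the unrestricted minimizer is $\sqrt n$-consistent and $\widehat J_n\rightsquigarrow\chi^2_\nu$, where $\nu$ is the number of free record probabilities minus $\dim\Theta$.
\end{theorem}

\begin{proof}
We first show that the derivative of $\theta\mapsto\pi(\cdot,\theta)$ is injective at $\theta_0$.
Since $q$ is a linear function of $\pi$, a direction $(\dot f,\dot p)$ in its kernel has $\dot q=0$.
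By \eqref{eq:q}, it suffices to show that $\dot f=0$.

In $\FM(m)$, put $h=\dot f/f$ and $h_{s,t}=\E[h\mid Z_{s:t}]$.
Differentiating \eqref{eq:q} gives $h_{c,t}-h_{c,t-1}=-\dot p_{c,t}/p_{c,t}$.
For $t>c+m$, this is a function of $Z_{t-m:t}$ with mean zero given $Z_{c:t-1}$.
Also, $\E h=0$, and $h_{c,c}=0$ for a representative cohort.
The proof of Theorem~\ref{thm:fm}, with these differences in place of $r-1$, gives $h=0$.

In $\HD(m)$, let $\Gamma(f)$ list the marginals $f(z_c)$ of the representative cohorts and all odds ratios between $Z_t$ and $Z_{c:t-m-1}$ given $Z_{t-m:t-1}$, for $c\le C$ and $t>c+m$.
These quantities are unchanged when computed from $q$, so $D\Gamma(f)\dot f=0$.
The equality $\Gamma(\tilde f)=\Gamma(f)$ implies \eqref{eq:product} and $L_{c,c}=1$ for representative cohorts, which is all that the proof of Theorem~\ref{thm:hd} uses.
Hence $\Gamma^{-1}(\Gamma(f))=\{f\}$ for almost every $f$.
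If $D\Gamma$ were nowhere injective, the constant rank theorem, applied where its rank is maximal, would contradict this on an open set.
So some maximal minor of $D\Gamma$ is a nonzero rational function of $f$.
Outside its zero set, which is null, we obtain $\dot f=0$.

The rest is the classical argument for multinomial models \citep{birch1964}.
Let $\psi_n(\theta)$ stack the numbers $2\sqrt{n_c\pi_c(o,\theta)/n}$.
Then
\[
D_n(\theta)=\left\|G_n-\sqrt n\{\psi_n(\theta)-\psi_n(\theta_0)\}\right\|^2,
\]
where, by the delta method, $G_n\rightsquigarrow G$.
Here $G$ is standard normal on the space $E$ of vectors whose block $c$ is orthogonal to $\sqrt{\pi_c(\cdot,\theta_0)}$ for every $c$.
Identification, compactness and injectivity of the derivative give $\delta>0$ such that, for large $n$,
\begin{equation}\label{eq:sep}
\|\psi_n(\theta)-\psi_n(\theta_0)\|\ge\delta\|\theta-\theta_0\|,\qquad\theta\in\Theta_\epsilon .
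\end{equation}
Thus a minimizer of $D_n$ over a subset of $\Theta_\epsilon$ containing $\theta_0$ is within $O_p(n^{-1/2})$ of $\theta_0$.

Let $E_1\subset E$ be the range of $\lim_n D\psi_n(\theta_0)$.
Under $H_0$, let $E_0\subset E_1$ be the image of the tangent space of the restricted model.
Linearizing $\psi_n$ shows that the unrestricted and restricted minima converge jointly to the squared distances from $G$ to $E_1$ and to $E_0$.
We have $\dim E-\dim E_1=\nu$.
Since neither model restricts $p_{1,2}$, we also have $\dim E_1-\dim E_0=r$.
This gives both limits.
If $H_0$ is false, the restricted set is at a positive distance from $\theta_0$, and \eqref{eq:sep} makes the restricted minimum diverge.
\end{proof}

The statistic $\widehat J_n$ tests the maintained model itself.
For example, $\FM(1)$ with four waves and two representative cohorts has $\nu=(K-1)(2K^2-K+1)$ overidentifying restrictions.

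\section{Conclusion}\label{sec:conclusion}

A refreshment sample interviewed once supplies a marginal distribution.
Interviewed again, it supplies measures of serial dependence that its own nonresponse and attrition do not distort.
Under completeness, or for almost every discrete population, comparing these measures across cohorts identifies an unrestricted second-wave attrition function, provided later attrition follows one of our two models and enough waves are observed.
One more wave and one more cohort remove the need for a representative sample.

Our results concern identification and pointwise asymptotics.
Estimates can be expected to be imprecise when the population is close to Markov or when $K^T$ is large relative to the sample.
We do not provide estimators for continuous data, where the problem is ill posed and completeness is in general not testable \citep{canay2013}.

\newpage
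\part*{Appendix}
\appendix

\section{The Gaussian case}\label{app:gaussian}

\subsection{Completeness}

The following arguments are standard; see \citet{newey2003} and \citet{mattner1993}.

\begin{proposition}\label{prop:complete}
\begin{enumerate}[(i)]
\item In the Gaussian case, Assumption~\ref{ass:complete} holds if $\operatorname{Cov}(Z_s,Z_t\mid Z_{s+1:t-1})$ is nonsingular whenever $t-s\in\{m+1,m+2\}$.
This is true if $Z_t=U+\varepsilon_t$ with independent nonsingular Gaussian $U,\varepsilon_1,\dots,\varepsilon_T$.
\item Let $Z_t=U+\varepsilon_t$, where $U,\varepsilon_1,\dots,\varepsilon_T$ are independent with positive densities on $\R^d$, and the characteristic functions of the $\varepsilon_t$ have no zeros.
Then Assumption~\ref{ass:complete} holds for bounded $h$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $W=Z_{s+1:t-1}$.
By symmetry between $s$ and $t$, it suffices to show that $\E[h(W,Z_t)\mid Z_s,W]=0$ implies $h=0$.
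Fix $W=w$ outside a null set.

(i) Given $Z_s$, the vector $Z_t$ is normal with a fixed nonsingular covariance matrix and a mean that is an invertible affine function of $Z_s$.
The normal location family is complete, so $h(w,\cdot)=0$.
In the random-effects model, the partial covariance equals $\operatorname{Var}(U\mid W)$, which is positive definite.

(ii) Let $g_t$ be the density of $\varepsilon_t$, let $g(u,w)>0$ be the density of $(U,W)$, and put $\bar h(u)=\int h(w,u+e)g_t(e)\,de$.
The hypothesis says that the convolution of $g_s$ with the integrable function $\bar h(\cdot)g(\cdot,w)$ vanishes.
Taking Fourier transforms gives $\bar h=0$.
By Wiener's Tauberian theorem, the translates of $g_t$ span a dense subspace of $L^1(\R^d)$.
Hence $h(w,\cdot)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

We use a functional equation of the type solved by \citet{ghurye1962}.

\begin{lemma}\label{lem:ridge}
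Let $g_1,\dots,g_k$ be bounded measurable functions on $\R^d$, and let $D_1,\dots,D_k$ be matrices of equal size with $d$ rows whose pairwise differences have rank $d$.
If $\sum_j g_j(x+D_ju)$ equals a function of $u$ for almost every $(x,u)$, then every $g_j$ is constant almost everywhere.
\end{lemma}

\begin{proof}
Convolving in $x$ with a mollifier reduces the claim to smooth $g_j$.
A derivative in $x$, in any direction, makes the sum vanish identically.
For $i\ne1$, the derivative in $(x,u)$ in direction $(-D_ie,e)$ annihilates term $i$.
It acts on $g_1$ as the derivative in direction $(D_1-D_i)e$, which can be any vector in $\R^d$.
Applying one such derivative for each $i\ne1$ shows that all derivatives of $g_1$ of order $k$ vanish.
So $g_1$ is a bounded polynomial and hence constant.
The same argument applies to each $g_j$.
\end{proof}

Translating each wave, we may assume that the mean is zero.
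For a window $[c,t]$ with $t-c\ge m+2$, write
\[
x=z_c,\qquad u=z_{c+1:t-m-1},\qquad v=z_{t-m:t-2},\qquad y=z_{t-1},\qquad z=z_t,
\]
and define regression coefficients by
\begin{align*}
\E[Z_t\mid z_{c:t-1}]&=A_xx+A_uu+A_vv+A_yy,\\
\E[Z_c\mid z_{c+1:t}]&=B_uu+B_vv+B_yy+B_zz.
\end{align*}
Let $A_y^*$ be the coefficient on $y$ in $\E[Z_t\mid z_{c+1:t-1}]$.
We prove identification when every such window satisfies the following conditions:
\begin{enumerate}[(a)]
\item $A_x$ and $B_z$ are invertible, and $B_u+A_x^{-1}A_u$ has rank $d$;
\item the pairwise differences of $A_y$, $A_y^*$ and $-B_z^{-1}B_y$ are invertible.
\end{enumerate}

In the random-effects model, the regression of one wave on $j$ others has all coefficients equal to $R_j=(\Sigma_\varepsilon\Sigma_U^{-1}+jI)^{-1}$, where $\Sigma_U$ and $\Sigma_\varepsilon$ are the covariance matrices of the components.
With $j=t-c$, conditions (a) and (b) follow from the invertibility of $R_j$, $R_j+I$, $R_{j-1}+I$ and $R_j-R_{j-1}$.
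These matrices are invertible because $\Sigma_\varepsilon\Sigma_U^{-1}$ has positive eigenvalues.
In general, (a) and (b) are implied by the nonvanishing of finitely many rational functions of the covariance matrix.
This example shows that those functions are not identically zero, so the conditions hold for almost every covariance matrix.

Now let \eqref{eq:equiv} hold.
Then $L$ is bounded above and away from zero.
We may take the factors in \eqref{eq:product} to be bounded in the same way: replace $\alpha_{c,t}$ by the average of $L_{c,t}$ over $z_t$ under a fixed normal law, and rescale $\beta_{c,t}$ accordingly.
Below, $v$ is fixed outside a null set, and the dependence of functions on $v$ is suppressed.
A bar denotes convolution with the density of the relevant regression residual.
This operation is injective on bounded functions.

\emph{Step 1.} We claim that, if $t-c\ge m+2$ and $c+1\le C$, then
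\begin{equation}\label{eq:ridgeform}
L_{c,t}=\kappa(u,y)\,a_0(x-B_uu)\,b_0(z-A_yy)
\end{equation}
for some positive $\kappa$ and some $a_0,b_0$ bounded above and away from zero.

Write $L_{c,t}=\alpha(x,u,y)\beta_y(z)$ and $L_{c+1,t}=\alpha^*(u,y)\beta^*_y(z)$, and put
$a_{u,y}(s)=\alpha(s+B_uu,u,y)/\alpha^*(u,y)$.
The identity $L_{c+1,t}=\E[L_{c,t}\mid Z_{c+1:t}]$ becomes
\[
\bar a_{u,y}(B_vv+B_yy+B_zz)=\beta_y^*(z)/\beta_y(z).
\]
The right side does not involve $u$, and $B_z$ is invertible.
Hence $a_{u,y}=a_y$ does not depend on $u$, and
\[
L_{c,t-1}=\alpha^*(u,y)\,a_y(x-B_uu)\,\bar\beta_y(A_xx+A_uu+A_vv+A_yy).
\]
By \eqref{eq:product} for $(c,t-1)$, the ratio of this expression at $y$ and at $y'$ does not depend on $x$.
Take logarithms and apply Lemma~\ref{lem:ridge} with $D_1=-B_u$ and $D_2=A_x^{-1}A_u$, as (a) allows.
For almost every $(y,y')$, we find that $a_y$ is proportional to $a_{y'}$ and that $\bar\beta_y(\cdot+A_yy)$ is proportional to $\bar\beta_{y'}(\cdot+A_yy')$.
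By injectivity, the second statement also holds without the bars.
Fixing a suitable $y'$ gives \eqref{eq:ridgeform}.

\emph{Step 2.} We claim that, if $t-c\ge m+3$ and $c+2\le C$, then
\begin{equation}\label{eq:peel}
L_{c,t}=L_{c,t-1}=L_{c+1,t}.
\end{equation}
Averaging \eqref{eq:ridgeform} over $x$ gives
\[
L_{c+1,t}=\kappa(u,y)\,\bar a_0(B_vv+B_yy+B_zz)\,b_0(z-A_yy).
\]
Step 1 applied to the window $[c+1,t]$ shows that $L_{c+1,t}$ is also a function of $(u,y)$ times $b_1(z-A_y^*y)$, with $b_1$ bounded above and away from zero.
Therefore
\[
\log\bar a_0\bigl(B_vv+B_z(z+B_z^{-1}B_yy)\bigr)+\log b_0(z-A_yy)-\log b_1(z-A_y^*y)
\]
does not depend on $z$.
By (b) and Lemma~\ref{lem:ridge}, $\bar a_0$ and $b_0$ are constant, and so is $a_0$.
Thus $L_{c,t}$ depends on neither $z_c$ nor $z_t$, which proves \eqref{eq:peel}.

\emph{Step 3.}
Applying \eqref{eq:peel} with $c=1$ and $t=T,\dots,m+4$ gives $L=L_{1,m+3}$.
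Applying it with $t=T$ and $c=1,\dots,m+3$, which is allowed because $T\ge2m+6$ and $C\ge m+5$, gives $L=L_{m+4,T}$.
These two functions have disjoint arguments, so $L$ is constant and equals one. \qed

\section{The discrete case}\label{app:discrete}

\subsection{Proof of Lemma~\ref{lem:generic}}

We use three facts about semialgebraic sets, that is, sets described by finitely many polynomial equations and inequalities \citep[Chapters 2--4]{dries1998}.
First, a coordinate projection of such a set is semialgebraic and has no larger dimension.
Second, a semialgebraic subset of $\R^a\times\R^b$ whose fibers over $\R^a$ have dimension at most $e$ has dimension at most $a+e$.
Third, a semialgebraic subset of $\R^b$ of dimension less than $b$ is Lebesgue null.

Singular matrices form a null set, so we consider invertible ones only.
Normalize the first entry of each vector to one.
Let $\xi$ denote $(\beta,\beta')$ in part (i) and $(\rho,\beta,\rho',\beta')$ in part (ii).
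It has $a=2(K-1)$ and $a=4(K-1)$ free coordinates, respectively.
Call $\xi$ \emph{nontrivial} if one of its vectors is not constant.
Let $V_\xi\subset\R^{2K^2}$ be the set of pairs $(F,F')$ for which the two vectors in the lemma are parallel.

Suppose that $V_\xi$ has codimension at least $e$ for every nontrivial $\xi$.
Then the semialgebraic set
\[
\left\{\bigl(\xi,(F_u,F_u')_{u=1}^J\bigr):\ \xi\text{ is nontrivial and }(F_u,F_u')\in V_\xi\text{ for all }u\right\}
\]
has dimension at most $a+J(2K^2-e)$.
If $Je>a$, its projection on the matrices is null, as required.
It remains to verify the codimension bound with $e=K-1$ in part (i) and $e=1$ in part (ii).

(i) By symmetry, assume that $\beta$ is not constant.
Fix $F'$ and the first row of $F$.
Parallelism requires, for $x=2,\dots,K$,
\[
\sum_z F(x,z)\{\beta(z)-\kappa_x\}=0,\qquad
\kappa_x=(N_F\beta)(1)\,\frac{(N_{F'}\beta')(x)}{(N_{F'}\beta')(1)} .
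\]
The numbers $\kappa_x$ are determined by the fixed entries, and $\beta-\kappa_x\one\ne0$.
So each of the other $K-1$ rows of $F$ is confined to a hyperplane, and $V_\xi$ has codimension at least $K-1$.

(ii) Parallelism means that all $2\times2$ minors of the two vectors vanish.
For fixed $\xi$, these minors are rational functions of $(F,F')$.
If one of them is not identically zero, $V_\xi$ has codimension at least one.
Suppose instead that all of them vanish identically; we show that $\xi$ is trivial.

In that case, the line spanned by $\Phi(F;\rho,\beta)$ is the same for all invertible $F$ with nonnegative entries.
For a permutation matrix $P$, we have $N_P=M_P^{-1}=P$ and $\Phi(P;\rho,\beta)=P(\rho\odot\beta)$.
The positive vector $\rho\odot\beta$ is thus parallel to all its permutations.
Hence it is constant, and the common line is spanned by $\one$.
For an invertible $F$ with positive entries, it follows that
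\[
\rho=\kappa\,M_F\bigl(1/(N_F\beta)\bigr)
\]
for some $\kappa>0$, with the reciprocal taken entrywise.

Let $\sigma(\cdot)$ be the ratio of the largest to the smallest entry of a positive vector.
Taking reciprocals preserves $\sigma$, and stochastic matrices do not increase it.
Hence $\sigma(\beta)=\sigma(\rho)\le\sigma(N_F\beta)$.
Since all entries of $N_F$ are positive, $\sigma(N_F\beta)<\sigma(\beta)$ unless $\beta$ is constant.
So $\beta$ and $\rho$ are constant.
By symmetry, so are $\beta'$ and $\rho'$. \qed

\subsection{Proof of Proposition~\ref{prop:two}}

Let $K=|\mathcal V||\mathcal W|$, and let $P_v$ be the $K\times|\mathcal W|$ matrix with entries $\Pb(W_2=w\mid Z_1=z_1,V_2=v)$.
For $v\ne v'$, consider $\one$ together with the first $|\mathcal W|-1$ columns of each of $P_v$ and $P_{v'}$.
These are $2|\mathcal W|-1\le K$ vectors in $\R^K$, and the columns are rational functions of $f$ that range over an open set.
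So for almost every $f$ they are linearly independent for all $v\ne v'$.
Then every $P_v$ is injective, and the ranges of $P_v$ and $P_{v'}$ meet only in the constants.

For a table $q(z_1,z_2)$, let $\Lambda_q$ map a weight function $\omega(z_1,v_2)$ to the two marginals of $\omega q$.
This linear map takes values in the space of pairs of marginals with equal totals.
At $q^0=fp^0$, a pair $(h_1(z_1),h_2(z_2))$ annihilates its range if and only if $P_vh_2(v,\cdot)=-h_1$ for all $v$.
By the previous paragraph, this forces $h_1$ to be constant and $h_2=-h_1$.
Hence $\Lambda_{q^0}$ is onto that space, and $\Lambda_q$ has a right inverse that is continuous in $q$ near $q^0$.

The weight $\omega^0=1/p^0>1$ is mapped by $\Lambda_{q^0}$ to the two marginals of $f$.
For $p$ near $p^0$ and $q=fp$, there is therefore an $\omega>1$, close to $\omega^0$, that $\Lambda_q$ maps to the same marginals.
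Set $\tilde f=\omega q$ and $\tilde p=1/\omega$.
This structure has the same two marginals and the same subdensity $q$ of stayers as $(f,p)$, and $\tilde p$ depends only on $(z_1,v_2)$. \qed

\end{document}
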